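\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hk}{\mathcal{H}_k^d}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{On the relaxation time of stochastic\\ Stein variational gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
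Stochastic Stein variational gradient descent moves $N$ particles with kernel-correlated noise and has the exact target $\pi$ as its equilibrium for every $N$. We determine how fast it converges, in every dimension and without convexity assumptions. For the kernels $\pi(x)^{-a}e^{-|x-y|^p/\sigma^p}\pi(y)^{-a}$ with $0<p<2$ and $0<a<1/2$, the spectral gap and the logarithmic Sobolev constant of the unlabelled system are both $N^{-1+\min\{(2-p)/d,\,2a\}+o(1)}$. When $2a>(2-p)/d$, we identify them for large $N$ up to a factor depending only on $d$ and $p$. The target then enters only through $\max\pi$, so its energy barriers do not affect the rate. Smooth kernels have gap $O(1/N)$ and satisfy no logarithmic Sobolev inequality. The main step is a sharp entropy inequality for independent points moved simultaneously by Sobolev vector fields.
\end{abstract}

\section{Introduction}

A basic task in Bayesian computation is to sample from a density $\pi\propto e^{-V}$ on $\R^d$. Stein variational gradient descent (SVGD) \cite{LW} approaches it with $N$ particles that interact through a positive definite kernel $k$. Its stochastic version \cite{GI} is the diffusion
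\begin{equation}\label{eq:sde}
\mathrm{d}\bar X_t=\big(-\mathcal K\nabla\bar V+\nabla\cdot\mathcal K\big)(\bar X_t)\dd t+\sqrt{2\mathcal K(\bar X_t)}\dd W_t .
\end{equation}
Here $\bar X=(X^1,\dots,X^N)$, $\bar V(\bar x)=\sum_iV(x_i)$, and $\mathcal K$ has blocks $\frac1Nk(x_i,x_j)I_{d\times d}$. This process has the same formal mean-field limit as SVGD, and it leaves $\pi^{\otimes N}$ invariant.

Duncan, N\"usken and Szpruch \cite{DNS} proved that \eqref{eq:sde} is ergodic, without a rate. From the curvature of the mean-field equation at equilibrium, mostly in dimension one, they also derived two guidelines: the kernel should be nondifferentiable, and its tails should be adjusted to the target. They asked what happens in higher dimensions, far from equilibrium and with finitely many particles, and whether the interaction is an advantage for multimodal targets.

We answer these questions for \eqref{eq:sde}. We consider the kernels
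\begin{equation}\label{eq:kernel}
k(x,y)=\pi(x)^{-a}\exp\Big(-\frac{|x-y|^p}{\sigma^p}\Big)\pi(y)^{-a},
\qquad\text{and put}\qquad \kappa=\frac{2-p}{d}.
\end{equation}
The normalising constant of $\pi$ only rescales time. The experiments of \cite{DNS} use $a=0$, and their weighted Mat\'ern kernel has $d=p=1$ and $a=1/2$. Our main result is that, for $0<\kappa<2a<1$ and large $N$, relative entropy decays exponentially at a rate comparable to
\[
\sigma^{-p}\,\|\pi\|_\infty^{\kappa-2a}\,N^{\kappa-1},
\]
with constants that depend only on $d$ and $p$.

\subsection{Previous work}

For the mean-field equation, Carrillo, Skrzeczkowski and Warnett \cite{CSW} proved the Stein-log-Sobolev inequality proposed in \cite{DNS}. Their kernels are built from functions with quadratic Fourier decay. For $d\ge2$ they are infinite on the diagonal and cannot be used in \eqref{eq:sde}. For more regular kernels on the torus, Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} obtained polynomial rates near equilibrium.

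For deterministic particles, time-averaged Stein discrepancies are bounded in \cite{BBG,LGLN}. Teolis and de Hoop \cite{TH} treat Riesz kernels, and the power $N^{\kappa-1}$ appears there as a bound on a renormalisation error. Another line of work adds independent Langevin dynamics to SVGD \cite{PBS,BK}, and uses the ordinary logarithmic Sobolev inequality of $\pi$. Large deviations for \eqref{eq:sde} are studied in \cite{NR}. We know of no earlier lower bound on the spectral gap of \eqref{eq:sde} for kernels such as \eqref{eq:kernel}. Rates that are insensitive to energy barriers are known for the mean-field limits of some other samplers \cite{LLN,CLLMR,LWZ}.

Several ideas in our proofs have precedents. Induction on the size of a conservative particle system goes back to Lu and Yau \cite{LY}, and averaging over the position of a cut is used in \cite{BCC}. We differentiate a conditional expectation as in the two-scale method \cite{GOVW}, and we patch local inequalities by a block factorisation of entropy, compare \cite{CP}. In dimension one, the relevant endpoint inequality is Stannat's for the Wright--Fisher diffusion \cite{St}, which we use through Miclo's projection argument \cite{Mi}.

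\subsection{Our contribution}

\begin{itemize}
\item We prove a logarithmic Sobolev inequality for \eqref{eq:sde} with the sharp dependence on $N$, and a matching upper bound on the spectral gap (Theorem \ref{thm:main}). It gives the mixing time from arbitrary initial densities up to a factor $\log N$ (Corollary \ref{cor:mix}).
\item We show that both guidelines of \cite{DNS} are needed. The gain over independent particles is $N^{\min\{\kappa,2a\}+o(1)}$. A rate uniform in $N$ is possible with a continuous kernel only if $d=1$ (Theorem \ref{thm:phase} and Proposition \ref{prop:1d}).
\item The proofs rest on an entropy inequality for uniform points in a box (Theorem \ref{thm:box}), which can be read as a Wright--Fisher inequality in arbitrary dimension.
\end{itemize}

Section \ref{sec:prelim} fixes notation and Section \ref{sec:rates} states the results. Section \ref{sec:box} treats the box, and Section \ref{sec:space} passes to general targets. Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

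\section{Assumptions and Preliminaries}\label{sec:prelim}

\subsection{Targets and kernels}

\begin{assumption}\label{ass:V}
The potential $V$ is smooth, each of its derivatives grows at most polynomially, and $\liminf_{|x|\to\infty}x\cdot\nabla V(x)/|x|>0$.
\end{assumption}

This assumption is in force throughout. It covers all finite Gaussian mixtures, and it implies
\begin{equation}\label{eq:radial}
\pi(tx)\le Ce^{-c(t-1)|x|}\pi(x),\qquad x\in\R^d,\ t\ge1 .
\end{equation}
In particular $\pi$ decays exponentially, so every power of $\langle x\rangle=1+|x|$ is $O(\pi(x)^{-\eta})$ for every $\eta>0$. The constants $c,C>0$ may change from line to line.

Let $\Hk$ be the space of vector fields whose components lie in the reproducing kernel Hilbert space of $k$. For $0<p<2$, put
\[
s=\frac{d+p}2,\qquad [v]_s^2=\int|\xi|^{2s}|\hat v(\xi)|^2\dd\xi .
\]
The Fourier transform of $e^{-|x|^p}$ is comparable to $\langle\xi\rangle^{-d-p}$ \cite{BG}. For the kernel \eqref{eq:kernel} we therefore have, with constants depending only on $d$ and $p$,
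\begin{equation}\label{eq:rkhs}
\|v\|_{\Hk}^2\asymp\sigma^p[\pi^av]_s^2+\sigma^{-d}\|\pi^av\|_{L^2}^2 .
\end{equation}
If no point lies in the supports of more than $m$ of the fields $v_j$, then
\begin{equation}\label{eq:overlap}
\Big[\sum_jv_j\Big]_s^2\le2m\sum_j[v_j]_s^2 .
\end{equation}
For integer $s$ this is the Cauchy--Schwarz inequality. Otherwise, write $[v]_s^2$ as the Gagliardo double integral of $D^{\lfloor s\rfloor}v$, and note that at most $2m$ fields contribute at each pair of points.

\subsection{The Dirichlet form}

The symbols $\E$, $\Var$ and $\Ent F=\E[F\log F]-\E F\log\E F$ refer to independent points $x_i$ with law $\pi$. In Section \ref{sec:box} and Appendix \ref{app:box}, the points are instead uniform on a box. A \emph{test function} is a bounded $C^1$ function of the points that has bounded gradient and is \emph{symmetric} under permutations. For a vector field $v$ and a function $\psi$, write
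\[
\partial_vf=\sum_iv(x_i)\cdot\nabla_if,\qquad Y_\psi=\sum_i\psi(x_i).
\]
Integration by parts gives
\begin{equation}\label{eq:ibp}
\E[\partial_vG]=-\E\big[G\,Y_{\nabla\cdot v-v\cdot\nabla V}\big].
\end{equation}
On a box this holds with $V=0$ and compactly supported $v$.

The Dirichlet form of \eqref{eq:sde} is $\mathcal E_N(f)=\frac1N\E\,\Gamma_k(f)$, where
\[
\Gamma_k(f)=\sum_{i,j}k(x_i,x_j)\nabla_if\cdot\nabla_jf=\sup_{\|v\|_{\Hk}\le1}|\partial_vf|^2 .
\]
Let $\lambda_N$ and $\alpha_N$ be the largest constants such that
\[
\lambda_N\Var f\le\mathcal E_N(f),\qquad \alpha_N\Ent(f^2)\le2\,\mathcal E_N(f)
\]
for all test functions. As usual, $\alpha_N\le\lambda_N$.

\begin{remark}[The process]
For the kernels \eqref{eq:kernel}, the matrix $\mathcal K$ is smooth and nondegenerate away from collisions, so $\mathcal E_N$ is closable on $C_c^\infty$. By the solution of \eqref{eq:sde} we mean the associated diffusion \cite{FOT}. If $a<1/2$, then $\int k(x,x)\dd\pi<\infty$. A cut-off then shows that all test functions lie in the domain of the form, and that there is no explosion. Cutting off the set $|x_i-x_j|<r$ costs energy $O(r^{d+p-2})$ locally. Hence for $\kappa<1$ there are no collisions, and the diffusion is the ordinary strong solution.
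\end{remark}

\subsection{Entropy}

We use the following standard facts, see \cite[Chapter 5]{BGL}. Entropy is convex and subadditive over independent coordinates. It obeys the chain rule $\Ent F=\Ent(\E[F|\G])+\E\Ent(F|\G)$, whose last term decreases as $\G$ grows. Moreover,
\begin{align}
\E[FZ]&\le\Ent F+\E F\,\log\E e^Z,\label{eq:dual}\\
\Ent(f^2)&\le\Ent\big((f-\E f)^2\big)+2\Var f .\label{eq:rothaus}
\end{align}
If $Z$ is a sum of $n$ independent centred variables bounded by $b$, then \eqref{eq:dual} and Hoeffding's lemma give
\begin{equation}\label{eq:hoeff}
(\E[FZ])^2\le2nb^2\,\E F\,\Ent F .
\end{equation}
Finally, $\Phi(x,y)=x\log(x/y)-x+y$ satisfies the elementary bounds
\begin{equation}\label{eq:Phi}
(\sqrt x-\sqrt y)^2\le\Phi(x,y)\le(\sqrt x-\sqrt y)^2\big(2+\log_+(x/y)\big).
\end{equation}
Thus $\Var f\le\E(f-\|f\|_2)^2\le\Ent(f^2)$ for $f\ge0$. When proving logarithmic Sobolev inequalities we may assume $\inf f>0$, by passing to $\sqrt{f^2+\eta}$.

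For a set $U$, let $n_U$ be the number of points in $U$. Let $\F_U$ record which points lie in $U$, together with the positions of all the others. We write $\Ent_UF=\Ent(F|\F_U)$.

\section{Relaxation rates for stochastic SVGD}\label{sec:rates}

\begin{theorem}[Sharp rate]\label{thm:main}
Let $k$ be given by \eqref{eq:kernel}, with $0<p<2$ and $\kappa<2a<1$. Put
\[
\mathfrak m=\sigma^{-p}\inf_xk(x,x)\pi(x)^\kappa=\sigma^{-p}\|\pi\|_\infty^{\kappa-2a}.
\]
Then $\alpha_N>0$ for every $N$. There are $c,C>0$, depending only on $d$ and $p$, such that
\[
c\,\mathfrak m\le\liminf_{N\to\infty}N^{1-\kappa}\alpha_N\le\limsup_{N\to\infty}N^{1-\kappa}\lambda_N\le C\,\mathfrak m .
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:space} for the lower bounds and Appendix \ref{app:rates} for the upper bound.
\end{proof}

The exponent has a simple meaning. A density fluctuation of wavelength $r$ relaxes at rate $r^{d+p-2}$ under the linearised mean-field equation, so short wavelengths are slow. At the interparticle distance $r=N^{-1/d}$ this rate is $N^{\kappa-1}$. The theorem says that no observable is slower, however far the system is from equilibrium.

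\begin{corollary}[Mixing from any initial density]\label{cor:mix}
In the setting of Theorem \ref{thm:main} there is $C_0$, independent of $N$, such that for every exchangeable initial law with a density,
\[
\KL\big(\Law(\bar X_t)\,\big|\,\pi^{\otimes N}\big)\le C_0N^{3/2}e^{-2\alpha_N(t-1)},\qquad t\ge1 .
\]
Let $t_{\rm mix}$ be the first time at which the total variation distance to $\pi^{\otimes N}$ is at most $1/4$ for all such initial laws. For large $N$, and with $c,C$ depending only on $d$ and $p$,
\[
c\,\mathfrak m^{-1}N^{1-\kappa}\le t_{\rm mix}\le C\,\mathfrak m^{-1}N^{1-\kappa}\log N .
\]
\end{corollary}

Exchangeability is no restriction for the empirical measure, since the particles can be relabelled at random. The next theorem separates the roles of smoothness and tails.

\begin{theorem}[Smoothness and tails]\label{thm:phase}
The following hold as $N\to\infty$.
\begin{enumerate}
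\item For \eqref{eq:kernel} with $0<p<2$ and $0<a<1/2$, both $\alpha_N$ and $\lambda_N$ equal $N^{-1+\min\{\kappa,2a\}+o(1)}$.
\item For \eqref{eq:kernel} with $a=0$, we have $\lambda_N\le N^{-1+o(1)}$.
\item For every $C^2$ kernel, $\lambda_N=O(1/N)$. Moreover, $\alpha_N=0$ for all $N\ge2$.
\item For every continuous kernel, $\lambda_N=o(N^{2/d-1})$. In particular, $\lambda_N\to0$ if $d\ge2$.
\end{enumerate}
\end{theorem}

For $d\ge2$, the exponent in the last statement is approached as $p\to0$. For $d=1$, the curvature condition at equilibrium found in \cite[Section 6.1]{DNS} implies a global rate that is uniform in $N$.

\begin{proposition}[The one-dimensional case]\label{prop:1d}
Let $d=1$. Suppose that $C_c^\infty(\R)\subset\mathcal H_k$ and that
\[
\int\big(V''v^2+(v')^2\big)\dd\pi\ge\lambda\|v\|_{\mathcal H_k}^2\qquad\text{for all }v\in C_c^\infty(\R).
\]
Then $\alpha_N\ge\lambda/2$ for every $N$.
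\end{proposition}

By \cite[Section 6.1]{DNS}, this applies to the weighted Mat\'ern kernel when $V''+(V')^2/2$ is bounded below by a positive constant. The last three results are proved in Appendix \ref{app:rates}.

\begin{remark}[Comparison with Langevin dynamics]
Deleting the off-diagonal blocks of $\mathcal K$ gives $N$ independent Langevin diffusions with the same individual diffusivity. Their gap is $\lambda_1/N$, and $\lambda_1$ is exponentially small when $\pi$ has modes separated by a high barrier. The interaction replaces $\lambda_1$ by a multiple of $\mathfrak mN^\kappa$. The barrier still determines how large $N$ must be for this to happen. The gain is collective: a function of one tagged particle has the same Rayleigh quotient with or without interaction. This is why test functions are required to be symmetric.
\end{remark}

\section{A logarithmic Sobolev inequality for points in a box}\label{sec:box}

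In this section $0<p<2$ and $\kappa<1$, and constants depend only on $d$ and $p$ unless stated otherwise. An open axis-parallel box is \emph{admissible} if the ratio of any two of its sides is at most $4$. For such a box $B$, define
\[
\Gamma_B(f)=\sup\sum_j|\partial_{v_j}f|^2,\qquad \D(f)=\E\,\Gamma_B(f).
\]
The supremum runs over finite families of fields $v_j\in C_c^\infty(B)$ with disjoint supports and $[v_j]_s=1$. By \eqref{eq:overlap}, it is at most twice the supremum over single fields. By definition, $\sum_j\Gamma_{B_j}\le\Gamma_B$ for disjoint boxes $B_j\subset B$. Dilating space by $r$ multiplies $\Gamma_B$ by $r^{-d\kappa}$.

\begin{theorem}\label{thm:box}
There is $M<\infty$ such that, for every admissible box $B$, every $n\ge1$ and every test function of $n$ independent uniform points in $B$,
\[
\Ent(f^2)\le M\Big(\frac{|B|}n\Big)^{\kappa}\D(f).
\]
\end{theorem}

By scaling we may take $|B|=1$. Let $\gamma_n$ be the best constant in $\Ent(f^2)\le\gamma_n\D(f)$ over all admissible boxes of unit volume, and set
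\[
M_n=\max\Big\{1,\ \max_{j\le n}j^\kappa\gamma_j\Big\}.
\]

\begin{lemma}\label{lem:finite}
Each $M_n$ is finite.
\end{lemma}
\begin{proof}
See Appendix \ref{app:box}.
\end{proof}

Divide $B$ into $L^d$ congruent cells similar to $B$, and let $\G_L$ record the cell of each point. Subadditivity and scaling give
\begin{equation}\label{eq:cells}
\E\Ent(f^2|\G_L)\le M_nL^{-d\kappa}\D(f).
\end{equation}
Each atom of $\G_L$ has probability $L^{-nd}$, so $\Ent(\E[f^2|\G_L])\le nd\log L\;\E f^2$. Together with \eqref{eq:rothaus}, this yields
\begin{equation}\label{eq:crude}
\Ent(f^2)\le M_nL^{-d\kappa}\D(f)+(2+nd\log L)\Var f .
\end{equation}

Let $t_i\in(0,1)$ be the normalised coordinate of $x_i$ along a longest side of $B$, and let $S_t=\#\{i:t_i<t\}$. Cutting that side at $t\in[1/4,3/4]$ produces two admissible boxes. The key estimate says that the count at a random cut carries very little entropy.

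\begin{proposition}[One cut]\label{prop:cut}
There are $\delta>0$ and $C,n_0<\infty$ such that, for $|B|=1$, $n\ge n_0$ and $F=f^2$,
\[
\int_{1/3}^{2/3}\Big\{\Ent\big(\E[F|S_t]\big)+\E\big[\one_{\{|S_t-nt|>n^{1-\delta}\}}\Ent(F|S_t)\big]\Big\}\dd t\le CM_nn^{-\kappa-\delta}\D(f).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:box}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:box}]
Since $f$ is symmetric, conditioning on $S_t=j$ amounts to placing $j$ uniform points in the first box and $n-j$ in the second. Suppose that $|j-nt|\le n^{1-\delta}$ and that $n$ is large. Then each box contains at most $3n/4$ points, and its volume per point is at most $(1+Cn^{-\delta})/n$. Hence
\[
\Ent(F|S_t=j)\le(1+Cn^{-\delta})M_{\lfloor3n/4\rfloor}\,n^{-\kappa}\,\E[\Gamma_B(f)|S_t=j].
\]
Apply the chain rule, average over $t\in[1/3,2/3]$ and use Proposition \ref{prop:cut}. This bounds $n^\kappa\gamma_n$. Doing the same for all integers in $(3n/4,n]$ gives
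\[
M_n\le(1+Cn^{-\delta})M_{\lfloor3n/4\rfloor}+Cn^{-\delta}M_n .
\]
As $M_n$ is finite, the last term can be absorbed for large $n$. The resulting factors $1+Cn^{-\delta}$ have a bounded product along geometric sequences, so $\sup_nM_n<\infty$.
\end{proof}

Proposition \ref{prop:cut} also shows that large scales contribute at a lower order than $n^{-\kappa}$. This is what will remove the energy barriers.

\begin{corollary}[Localisation]\label{cor:local}
Let $(O_j)$ be a finite cover of $\overline B$ by relatively open sets. There is $C$, depending on $B$ and the cover but not on $n$, such that
\[
\Ent(f^2)\le\sum_j\E\Ent_{O_j}(f^2)+Cn^{-\kappa-\delta}\D(f).
\]
\end{corollary}
\begin{proof}
Cut a longest side at a uniform $t\in[1/3,2/3]$, and repeat independently in each piece, for $m$ generations. Let $\mathcal P_m$ record the piece of each point. We claim that, on average over the cuts,
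\[
\Ent(\E[F|\mathcal P_m])\le C_m|B|^\kappa n^{-\kappa-\delta}\D(f).
\]
For bounded $n$ this follows from Theorem \ref{thm:box}. For large $n$ we use induction on $m$, the case $m=0$ being trivial. If $t$ is the first cut, then
\[
\Ent(\E[F|\mathcal P_m])=\Ent(\E[F|S_t])+\E\Ent\big(\E[F|\mathcal P_m]\,\big|\,S_t\big).
\]
Proposition \ref{prop:cut} bounds the first term. By Jensen's inequality it also bounds the part of the second term where $|S_t-nt|>n^{1-\delta}$. On the remaining part, both boxes contain at least $n/4$ points. By subadditivity and convexity we may apply the induction hypothesis to each box, with the points of the other frozen. This proves the claim.

For large $m$, every piece lies in some $O_j$. Assign each piece to one such $O_j$. Given $\mathcal P_m$, the groups of points assigned to different $j$ are independent. Moreover, $\mathcal P_m$ and the positions outside group $j$ determine $\F_{O_j}$. Thus $\E\Ent(F|\mathcal P_m)\le\sum_j\E\Ent_{O_j}F$, and the chain rule concludes the proof.
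\end{proof}

\section{From boxes to general targets}\label{sec:space}

We now assume the hypotheses of Theorem \ref{thm:main}. The symbol $C_*$ denotes constants depending only on $d$ and $p$. Other constants may also depend on $\pi$ and $k$.

For integers $r\ge0$, let $\ell_r=\ell_0(1+r)^{-K}$. Choose $K\ge0$ and $\ell_0\le\min\{\sigma,1/(4\sqrt d)\}$ so that
\[
\ell_r|D^iV(x)|\le1\qquad\text{for }|x|\le r+3\text{ and }1\le i\le\lceil s\rceil+2 .
\]
Let $\mathcal U$ be the family of cubes $U=z+(-\ell_r,\ell_r)^d$ with $z\in\ell_r\mathbb Z^d$ and $\big||z|-r\big|\le1$. We write $z_U$ and $\ell_U$ for the centre and half-side, and $\pi_U=\pi(z_U)$. Every point $x$ lies in at most $3\cdot2^d$ cubes, and satisfies $|x-z_U|_\infty\le\ell_U/2$ for one of them. The number of cubes with $|z_U|\le r$ grows polynomially in $r$. On $U$, the density $\pi$ is comparable to $\pi_U$ up to factors $C_*$.

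For any cube $U$, the triangular (Knothe--Rosenblatt) map $T:[0,1]^d\to\overline U$ is a smooth diffeomorphism carrying Lebesgue measure to $\pi(\cdot|U)$. For $U\in\mathcal U$, after rescaling $U$ to unit size, the derivatives of $T$ and $T^{-1}$ up to order $\lceil s\rceil+1$ are bounded by $C_*$. We have $\partial_v(f\circ T)=(\partial_{T_*v}f)\circ T$, where $T_*v=(DT\,v)\circ T^{-1}$. By \eqref{eq:rkhs} and the invariance of Sobolev spaces under smooth maps and multipliers, $2M\|T_*v\|^2_{\Hk}\le A_U[v]_s^2$ for all $v\in C_c^\infty((0,1)^d)$. Here $A_U<\infty$ for every cube, and we may take
\begin{equation}\label{eq:AU}
A_U=C_*\,\sigma^p\pi_U^{2a}\ell_U^{d\kappa}\qquad\text{for }U\in\mathcal U .
\end{equation}

Let $\Gamma_k^U$ be defined like $\Gamma_k$, with the supremum restricted to $v\in C_c^\infty(U)$. By \eqref{eq:rkhs}, \eqref{eq:overlap} and duality,
\begin{equation}\label{eq:sumGamma}
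\sum_{U\in\mathcal U}\Gamma_k^U\le C_*\Gamma_k .
\end{equation}
Transporting Theorem \ref{thm:box} and \eqref{eq:crude} by $T$ gives, on $\{n_U\ge1\}$,
\begin{align}
\Ent_U(f^2)&\le A_U\,n_U^{-\kappa}\,\E[\Gamma_k^U(f)|\F_U],\label{eq:L1}\\
\Ent_U(f^2)&\le A_UL^{-d\kappa}\,\E[\Gamma_k(f)|\F_U]+(2+n_Ud\log L)\Var(f|\F_U).\label{eq:L2}
\end{align}
On $\{n_U=0\}$ the left-hand sides vanish. It remains to patch these inequalities together, and to handle cubes that contain too few particles.

\begin{lemma}[Patching]\label{lem:patch}
There are weights $c_U\le C\langle z_U\rangle^C$ such that, for all large $R$, all $N$ and $\Omega=(-R,R)^d$,
\[
\Ent F\le12\,\E\Ent_\Omega F+\sum_{|z_U|\ge R/4}c_U\,\E\Ent_UF .
\]
The weights and the threshold for $R$ are independent of $N$, and the weights are independent of $R$.
\end{lemma}

\begin{lemma}[Depleted cubes]\label{lem:holes}
There is $c_0=c_0(d)>0$ with the following property. For $U\in\mathcal U$, let $\mathcal N_U=\{n_U\le c_0N\ell_U^d\pi_U\}$. Then for every $\eta>0$ and every test function $g$,
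\[
\E[g^2\one_{\mathcal N_U}]\le\frac{C_\eta\,\pi_U^{-\eta}}{(N\pi_U)^2}\Big(\pi_U^{2a}\,\E\,\Gamma_k(g)+\E g^2\Big).
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:space}.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Since $\sum_Uc_UA_U<\infty$, Lemma \ref{lem:patch} and \eqref{eq:L1} show that $\alpha_N>0$.

Fix $b$ with $\kappa/(2a)<b<1$. Fix $R$ so large that Lemma \ref{lem:patch} holds and
\begin{equation}\label{eq:chooseR}
\sum_{|z_U|\ge R/4}c_U\pi_U^{2a-\kappa}\le\|\pi\|_\infty^{2a-\kappa}.
\end{equation}
Let $f>0$ be a test function, and put $\mathcal Q=N^{-\kappa}\E\,\Gamma_k(f)+\Var f$. The $o(1)$ terms below are uniform in $f$.

\emph{Cubes with $\pi_U<N^{-b}$.} For these cubes, $\sum c_UA_U\le C_\eta N^{-b(2a-\eta)}$, which is $o(N^{-\kappa})$ if $\eta$ is small. By \eqref{eq:L1}, they contribute $o(1)\mathcal Q$ in Lemma \ref{lem:patch}.

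\emph{Cubes with $\pi_U\ge N^{-b}$.} Outside $\mathcal N_U$ we use \eqref{eq:L1} and \eqref{eq:AU}. On $\mathcal N_U$ we use \eqref{eq:L2} with $L=\lceil N^{1/(d\kappa)}\rceil$, followed by Lemma \ref{lem:holes} with $g=f-\E f$. Since $n_U\le CN\pi_U$ on this event, its contribution is at most
\[
\frac CN\,\E\,\Gamma_k(f)+C_\eta\log N\,\frac{\pi_U^{-\eta}}{N\pi_U}\Big(\pi_U^{2a}\,\E\,\Gamma_k(f)+\Var f\Big).
\]
Now $N\pi_U\ge N^{1-b}$ and $\pi_U^{2a}/(N\pi_U)\le CN^{-\kappa}(N\pi_U)^{\kappa-1}$. Taking $\eta$ small, we obtain for some $\delta'>0$
\begin{equation}\label{eq:onecube}
\E\Ent_U(f^2)\le C_*\sigma^p\pi_U^{2a-\kappa}N^{-\kappa}\,\E\,\Gamma_k^U(f)+CN^{-\delta'}\mathcal Q .
\end{equation}
These cubes have $|z_U|\le C\log N$. Their number and their weights are therefore polylogarithmic in $N$, and the errors in \eqref{eq:onecube} add up to $o(1)\mathcal Q$.

\emph{The cube $\Omega$.} Let $U_0=(-\ell_0,\ell_0)^d\in\mathcal U$. The event $\{n_\Omega\le c_0N\ell_0^d\pi(0)\}$ is contained in $\mathcal N_{U_0}$. By \eqref{eq:L2} for $\Omega$ and Lemma \ref{lem:holes} for $U_0$, it contributes $o(1)\mathcal Q$ to $\E\Ent_\Omega(f^2)$. On its complement, transport to the unit cube and apply Corollary \ref{cor:local} to the cover by the sets $T^{-1}(U\cap\overline\Omega)$. Since $\E\Ent_{U\cap\Omega}\le\E\Ent_U$, we find
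\[
\E\Ent_\Omega(f^2)\le\sum_{U\cap\overline\Omega\ne\emptyset}\E\Ent_U(f^2)+o(1)\mathcal Q .
\]
For large $N$, the bound \eqref{eq:onecube} applies to each of these finitely many cubes. We sum over them using \eqref{eq:sumGamma}, and over the outer cubes using \eqref{eq:chooseR}. This gives
\[
\Ent(f^2)\le C_*\,\mathfrak m^{-1}N^{-\kappa}\,\E\,\Gamma_k(f)+o(1)\mathcal Q .
\]
The variance in $\mathcal Q$ is absorbed because $\Var f\le\Ent(f^2)$. Since $\E\,\Gamma_k=N\mathcal E_N$, the proof is complete.
\end{proof}

\section{Conclusions}\label{sec:concl}

For large ensembles, the relaxation of stochastic SVGD is governed by the scale of the interparticle distance. A nondifferentiable kernel accelerates that scale by the factor $N^{(2-p)/d}$. A weight with $2a>(2-p)/d$ ensures that the tails are no slower, and the rate then becomes insensitive to energy barriers.

Our results concern the stochastic dynamics in continuous time. They do not give rates for deterministic SVGD, and they do not account for the cost of simulating correlated noise or of resolving rough interactions. The gain also decreases with the dimension, which by Theorem \ref{thm:phase} is unavoidable for continuous kernels. It would be useful to know how many particles are needed before Theorem \ref{thm:main} takes effect, and whether logarithmic corrections appear at $2a=\kappa$.

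\appendix

\section{Proofs for Section \ref{sec:rates}}\label{app:rates}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}, and of Theorem \ref{thm:phase}]
\emph{Close pairs.} Let $k$ be any continuous kernel, $k_x=k(x,\cdot)$ and $\pi_0=\|\pi\|_\infty$. Choose a ball $B$ on which $\pi\ge\pi_0/2$, and set
\[
\mu(r)=\sup\big\{\|k_x-k_y\|_{\mathcal H_k}^2:\ x,y\in B,\ |x-y|\le r\big\}.
\]
Let $\chi\in C_c^\infty(B)$ take values in $[0,1]$ and equal $1$ on the concentric ball of half the radius. Let $\varphi\ne0$ be a fixed smooth even function, supported in the unit ball, whose moments of order less than $d$ vanish. Put
\[
u(x,y)=\chi(x)\chi(y)\varphi\Big(\frac{x-y}r\Big),\qquad f=\sum_{i\ne j}u(x_i,x_j),\qquad \bar u=\int u(\cdot,y)\dd\pi(y).
\]
Taylor expansion gives $\|\bar u\|_{C^1}=O(r^{2d})$. For $N\ge2$ and small $r$, the degenerate term of the Hoeffding decomposition yields
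\[
\Var f\ge2N(N-1)\big(\E u^2-2\E\bar u^2\big)\ge c_dN^2\pi(B)\pi_0r^d .
\]

Next, $\Gamma_k(f)=\|\sum_{i\ne j}W(x_i,x_j)\|_{\Hk}^2$, where $W=k_x\nabla_xu+k_y\nabla_yu$. The derivatives falling on $\varphi$ have opposite signs, so
\[
\|W(x,y)\|^2\le\big(C_dr^{-2}\mu(r)+C\big)\one_{\{x,y\in B,\ |x-y|\le r\}} .
\]
Also $\E W=2\int k_x\nabla\bar u(x)\dd\pi(x)$ has norm $O(r^{2d})$. Grouping pairs of terms by the number of indices they share, we get
\[
\E\,\Gamma_k(f)\le\big(C_dr^{-2}\mu(r)+C\big)\pi(B)\big(N^2\pi_0r^d+N^3\pi_0^2r^{2d}\big)+CN^4r^{4d}.
\]
Taking $r=(N\pi_0)^{-1/d}$ gives
\[
N\lambda_N\le C_dr^{-2}\mu(r)+O(1).
\]
For \eqref{eq:kernel} we have $\mu(r)\le8\pi_0^{-2a}(r/\sigma)^p+O(r^2)$, which proves the upper bound in Theorem \ref{thm:main}. It also shows that $\lambda_N=O(N^{\kappa-1})$ for every $a\in[0,1/2)$.

For a continuous kernel, $\mu(r)\to0$, which gives statement 4. For a $C^2$ kernel, $\mu(r)=O(r^2)$, so $\lambda_N=O(1/N)$. In that case, fix $N$ and let $r\to0$. Then $\mathcal E_N(f)/\E f^2$ stays bounded, while $\Ent(f^2)/\E f^2\ge-\log\mathbb P(f\ne0)\to\infty$. This proves statement 3.

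\emph{Tails.} Choose $z$ with $\pi(z)=1/N$, so that $|z|\le C\log N$. Then $\pi\asymp1/N$ on a ball $B$ around $z$ of radius $\ell=(\log N)^{-C}$. Let $f=Y_\psi$, where $\psi$ is a bump of height one on $B$. We have $\Var f\ge c\ell^d$, $\Gamma_k(f)\le C\ell^{-2}N^{2a}n_B^2$ and $\E n_B^2\le C\ell^d$. Hence $\lambda_N\le C\ell^{-2}N^{2a-1}$. This proves statement 2 and completes the upper bound in statement 1.

\emph{The lower bound in statement 1.} If $\kappa<2a$, this is Theorem \ref{thm:main}. Otherwise choose $p'\in(p,2)$ with $(2-p')/d$ slightly below $2a$, and let $k'$ be the corresponding kernel. By \eqref{eq:rkhs}, $\Gamma_k\ge c\,\Gamma_{k'}$. Now apply Theorem \ref{thm:main} to $k'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Let $L\ge2$. In Lemma \ref{lem:patch}, apply \eqref{eq:L2} to $\Omega$ and to the cubes with $|z_U|\le\log L$, and apply \eqref{eq:L1} to the others. This gives
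\[
\Ent(f^2)\le CL^{-c}\,\E\,\Gamma_k(f)+CN(\log L)^C\,\E f^2 .
\]
Consequently $\Ent(f^2)\le2\varepsilon\,\mathcal E_N(f)+2\beta(\varepsilon)\E f^2$ for all $\varepsilon>0$, with $\beta(\varepsilon)=CN(1+\sqrt{N/\varepsilon})$.

By \cite[Corollary 2.2.8]{Da}, such a family of inequalities implies $\log\|P_t\|_{L^2\to L^\infty}\le t^{-1}\int_0^t\beta$. Here $P_t$ is the semigroup acting on symmetric functions. Since $P_t$ is self-adjoint, the density of $\bar X_1$ with respect to $\pi^{\otimes N}$ is at most $\exp(C_0N^{3/2})$. From then on, relative entropy decays at rate $2\alpha_N$. Pinsker's inequality gives the upper bound on $t_{\rm mix}$.

For $t>t_{\rm mix}$, the operator $P_t$ has norm at most $1/2$ on centred symmetric functions in $L^1$. Thus $\|P_{mt}-\E\|\le2^{1-m}$ on $L^1$. The same holds on $L^\infty$ by duality, and on $L^2$ by interpolation. Letting $m\to\infty$ gives $t\ge(\log2)/\lambda_N$.
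\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:1d}]
Use the distribution function of $\pi$ as a coordinate. The points become uniform on $(0,1)$, and $v$ becomes $\tilde v=\pi v$, with
\[
\int_0^1(\tilde v')^2\dd t=\int(v'-V'v)^2\dd\pi=\int\big(V''v^2+(v')^2\big)\dd\pi .
\]
Regard $f$ as a function of the spacings $g_0,\dots,g_N$. Optimising over $\tilde v$ gives
\[
\Gamma_k(f)\ge\lambda\,\Xi,\qquad \Xi=\sum_ig_i(\partial_if)^2-\Big(\sum_ig_i\partial_if\Big)^2 .
\]
Write $g_i=G_i/\Sigma$, where the $G_i$ are independent standard exponential variables and $\Sigma=\sum_iG_i$. Then $\Sigma$ is independent of $g$, and $\E\Sigma^{-1}=1/N$. Each $G_i$ is half the squared norm of a planar standard Gaussian. The Gaussian logarithmic Sobolev inequality therefore gives
\[
\Ent(f^2)\le4\,\E\sum_iG_i(\partial_{G_i}f)^2=\frac4N\,\E\,\Xi\le\frac4\lambda\,\mathcal E_N(f).\qedhere
\]
\end{proof}

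\section{Proofs for Section \ref{sec:box}}\label{app:box}

Throughout, $B$ is admissible and $|B|=1$.

\begin{proof}[Proof of Lemma \ref{lem:finite}]
By symmetry we may restrict $f$ to the bounded convex domain $W=B^n\cap\{t_1<\dots<t_n\}$. Let $r$ be the distance from a configuration to $\partial W$. The balls of radius $r/3$ around its points are disjoint and lie in $B$. Placing a bump field in each ball shows that $\Gamma_B(f)\ge c\,r^p|\nabla f|^2$.

We use the weighted Sobolev--Poincar\'e inequality of \cite{HS}. On a bounded John domain $W\subset\R^m$, in particular on a bounded convex one, it states that
\[
\inf_{b\in\R}\|f-b\|_{L^q}\le C_W\|r^{\theta}\nabla f\|_{L^2},\qquad q=\frac{2m}{m-2(1-\theta)},
\]
for $0\le\theta\le1$ with $2(1-\theta)<m$. We take $\theta=p/2$ and $m=nd$, which is allowed because $\kappa<1$. Then $q>2$. Jensen's inequality gives $\Ent(g^2)\le\frac q{q-2}\|g\|_q^2$, and \eqref{eq:rothaus} completes the proof for a given box. A linear change of variables makes the constant uniform over admissible boxes.
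\end{proof}

We now fix the exponents. Since $2(s-1)/d=1-\kappa>0$, we can choose $\tau\in(0,1/2]$ with
\begin{equation}\label{eq:tau}
2\Big(s-\frac54\Big)_+\Big(\frac{1+\tau}d+\tau\Big)\le1-\kappa-\tau .
\end{equation}
Put
\[
\delta=\frac{\kappa\tau}{10},\qquad \varepsilon=n^{-\delta},\qquad \Lambda_n=M_nn^{-\kappa-10\delta},\qquad L_n=\lceil n^{(1+\tau)/d}\rceil .
\]
The sequence $n\Lambda_n$ is nondecreasing and at least $1$. Writing $\G=\G_{L_n}$, we have by \eqref{eq:cells}
\begin{equation}\label{eq:micro}
\E\Ent(f^2|\G)\le\Lambda_n\D(f).
\end{equation}

\begin{lemma}[Linear statistics]\label{lem:linear}
Let $\psi$ be $1$-Lipschitz on $B$, with mean zero. Then $\psi=\nabla\cdot v+\psi_1+\psi_2$, where
\begin{enumerate}
\item $v\in C_c^\infty(B)$, $|v|\le C$ and $[v]_s^2\le Cn\Lambda_n$;
\item $|\psi_1|\le C$, and $\psi_1$ has mean zero on each cell of $\G$;
\item $|\psi_2|\le Cn^{-\tau}$, and $\psi_2$ has mean zero.
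\end{enumerate}
Moreover, every test function satisfies
\begin{equation}\label{eq:linear}
\big(\E[f^2Y_\psi]\big)^2\le Cn\Lambda_n\,\E f^2\;\D(f).
\end{equation}
\end{lemma}
\begin{proof}
On a cube, Bogovski\u\i's linear operator solves $\nabla\cdot v=g$ for $g$ of mean zero. It is bounded from $L^q$ to $W_0^{1,q}$ for $1<q<\infty$, and from $H_0^1$ to $H_0^2$ \cite[Section III.3]{Ga}. After extension by zero, it is therefore bounded from $L^\infty$ to $L^\infty$ and, by interpolation, from $H^{1/4}$ to $H^{5/4}(\R^d)$. The same holds uniformly on boxes with sides in $[1/8,4]$.

Let $\eta=n^{-\tau}/(32L_n)$, and let $B'$ be the set of points of $B$ at distance greater than $2\eta$ from $\partial B$. Apply the operator on $B'$ to $\psi$ minus its mean over $B'$, a mean which is $O(\eta)$. Let $v$ be the result mollified at scale $\eta$. Then $v\in C_c^\infty(B)$ is bounded, and by \eqref{eq:tau},
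\[
[v]_s^2\le C\eta^{-2(s-5/4)_+}\le Cn^{1-\kappa-\tau}\le Cn\Lambda_n .
\]
The function $\psi-\nabla\cdot v$ is bounded, has mean zero, and is $O(\eta)$ at distance greater than $3\eta$ from $\partial B$. Its cell averages are thus $O(\eta L_n)$. Let $\psi_2$ be the step function formed by these averages, and let $\psi_1$ be the remainder.

We prove \eqref{eq:linear} for each of the three parts. For $\nabla\cdot v$, use $\E[f^2Y_{\nabla\cdot v}]=-2\E[f\partial_vf]$. For $\psi_1$, apply \eqref{eq:hoeff} conditionally on $\G$, then Cauchy--Schwarz and \eqref{eq:micro}. For $\psi_2$, apply \eqref{eq:hoeff} and $\Ent(f^2)\le M_nn^{-\kappa}\D(f)$.
\end{proof}

From now on $n$ is large, $F=f^2$, $\inf f>0$ and $\E F=1$. Put
\[
\mathcal R=M_nn^{-\kappa}\D(f),\qquad \mathcal A=\Big\{\sup_t|S_t-nt|>\varepsilon n\Big\}.
\]
Note that $\E(f-1)^2\le\Ent F\le\mathcal R$.

\begin{lemma}[Atypical counts]\label{lem:rare}
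We have $\E[(f-1)^2\one_{\mathcal A}]\le Cn^{-1-5\delta}\mathcal R$.
\end{lemma}
\begin{proof}
Let $g=f-1$ and $\nu=\varepsilon^2/20$. For $\psi$ as in Lemma \ref{lem:linear}, put $\chi=\min\{1,(Y_\psi/(\nu n)-1)_+\}$. Where $\chi>0$ we have $Y_\psi\ge\nu n$. Also $|Y_{\psi_2}|\le\nu n/4$, since $2\delta<\tau$. Therefore
\[
\frac{\nu n}2\,\E[g^2\chi^2]\le\E[g^2\chi^2Y_{\nabla\cdot v}]+\E\big[g^2(Y_{\psi_1}-\nu n/4)_+\big].
\]
By \eqref{eq:ibp} and $|\partial_v\chi|\le C/\nu$, the first term on the right is at most
\[
C\|g\chi\|_2\Big(\sqrt{n\Lambda_n\D(f)}+\nu^{-1}\|g\|_2\Big).
\]
For the second term, let $Z=c\nu(Y_{\psi_1}-\nu n/4)_+$ with $c$ small. Hoeffding's lemma gives
\[
\E[e^Z|\G]\le1+e^{-c'\nu^2n}\le1+\frac C{\nu^2n}.
\]
By the conditional form of \eqref{eq:dual}, and \eqref{eq:micro} for $g$, the second term is at most $C\nu^{-1}\big(\Lambda_n\D(f)+\nu^{-2}n^{-1}\E g^2\big)$. Combining the two bounds,
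\begin{equation}\label{eq:onestat}
\E\big[g^2\one_{\{Y_\psi\ge2\nu n\}}\big]\le\frac{C\Lambda_n}{\nu^2n}\D(f)+\frac C{\nu^4n^2}\E g^2 .
\end{equation}

Divide $[0,1]$ into $\lceil4/\varepsilon\rceil$ equal intervals. Since $S_t$ is nondecreasing, on $\mathcal A$ one of these intervals $I$ satisfies $|\int_I(S_t-nt)\dd t|\ge2\nu n$. This integral equals $Y_\psi$ for a $1$-Lipschitz function $\psi$ of mean zero. Summing \eqref{eq:onestat} over the intervals and both signs gives
\[
\E[g^2\one_{\mathcal A}]\le C\big(n^{-1-5\delta}+n^{9\delta-2}\big)\mathcal R .
\]
The claim follows because $\delta\le1/20$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cut}]
The idea is to replace the count $S_t$, which is discrete, by an order statistic, which can be differentiated along a vector field.

\medskip\noindent\emph{Step 1: reduction to typical counts.} The proof of \eqref{eq:crude} applies conditionally on $S_t$, by subdividing both boxes. Choosing $L=\lceil n^{2/(d\kappa)}\rceil$ there, we get
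\[
\Ent(F|S_t)\le M_nn^{-2}\,\E[\Gamma_B(f)|S_t]+Cn\log n\;\E[(f-1)^2|S_t].
\]
By Lemma \ref{lem:rare}, the second term in the proposition is at most $Cn^{-\delta}\mathcal R$.

For the first term, let $b_j(t)=\mathbb P(S_t=j)$ and $u_j(t)=\E[F|S_t=j]$. We have $u_j\le1/b_j$, and the standard binomial estimate gives
\[
\log\frac1{b_j(t)}\le\log(n+1)+\frac{(j-nt)^2}{nt(1-t)} .
\]
By \eqref{eq:Phi}, for $t\in[1/3,2/3]$,
\[
\Ent(\E[F|S_t])\le C\log n\sum_jb_j\,(\sqrt{u_j}-1)^2\Big(1+\frac{(j-nt)^2}n\Big).
\]
Since $(\sqrt{u_j}-1)^2\le\E[(f-1)^2|S_t=j]$, Lemma \ref{lem:rare} also bounds the terms with $|j-nt|>\varepsilon n$.

For $0\le j<n$, let $\theta_j$ be the $(j+1)$-th smallest of the $t_i$. Its density $\beta_j$ satisfies
\begin{equation}\label{eq:beta}
\beta_j(t)=\frac{n-j}{1-t}\,b_j(t),\qquad \frac{\beta_j'(t)}{\beta_j(t)}=-\frac{(n-1)(t-m_j)}{t(1-t)},\qquad m_j=\frac j{n-1}.
\end{equation}
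Let $\mathcal J$ be the set of $j$ with $j/n\in[1/3-\varepsilon,2/3+\varepsilon]$. For $j\in\mathcal J$, put
\[
I_j=(m_j-2\varepsilon,m_j+2\varepsilon)\subset[1/4,3/4],\qquad \omega_j(t)=1+n(t-m_j)^2 .
\]
Then $b_j\le4\beta_j/n$ and $\int_0^1\omega_j\beta_j\le C$, while $\omega_j\le5\varepsilon^2n$ on $I_j$. It suffices to prove
\begin{equation}\label{eq:goal}
\frac1n\sum_{j\in\mathcal J}\int_{I_j}(\sqrt{u_j}-1)^2\,\omega_j\beta_j\dd t\le Cn^{-2\delta}\mathcal R .
\end{equation}

\medskip\noindent\emph{Step 2: comparison with order statistics.} Let $\zeta\ge0$ be a fixed smooth bump of mean one, rescaled to have compact support in the cross-section of $B$. If $d=1$, let $\zeta=1$. Let $\zeta_j$ be its value at the transversal coordinates of the point that realises $\theta_j$. The $\zeta_j$ are independent of each other and of $(t_i)$. Define
\[
q_j(t)=\E[F|\theta_j=t],\qquad w_j(t)=\E[F\zeta_j|\theta_j=t],\qquad e_j=\frac{(w_j-q_j)^2}{q_j}.
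\]
Note that $|\sqrt{w_j}-\sqrt{q_j}|\le\sqrt{e_j}$. We claim that
\begin{equation}\label{eq:loceq}
\sum_{j=0}^{n-1}\int_0^1\Big[(\sqrt{q_j}-\sqrt{u_j})^2+e_j\Big]\beta_j\dd t\le C\Ent F .
\end{equation}

The process $(S_t)$ is a pure birth process with rate $(n-S_t)/(1-t)$. For bounded functions $h_j$, let
\[
Z=\sum_jh_j(\theta_j)-\int_0^1\big(e^{h_{S_t}(t)}-1\big)\frac{n-S_t}{1-t}\dd t .
\]
Then $e^Z$ is the likelihood ratio of the process whose rates are multiplied by $e^{h_j}$, so $\E e^Z=1$. With $h_j=\log(q_j/u_j)$, inequality \eqref{eq:dual} and \eqref{eq:beta} give
\[
\sum_j\int\Phi(q_j,u_j)\beta_j\le\Ent F .
\]
Next take $Z=\sum_j\big[h_j(\theta_j)(\zeta_j-1)-C_1h_j(\theta_j)^2\big]$. For a suitable constant $C_1$, Hoeffding's lemma conditionally on $(t_i)$ gives $\E e^Z\le1$. With $h_j=(w_j-q_j)/(2C_1q_j)$, inequality \eqref{eq:dual} gives $\sum_j\int e_j\beta_j\le4C_1\Ent F$. This proves \eqref{eq:loceq}.

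\medskip\noindent\emph{Step 3: a differential equation.} Write points of $B$ as $(t,x')$, and let $v$ be the field $\chi(t)\zeta(x')\,\partial/\partial t$. Here $\chi\in C_c^\infty(0,1)$ is fixed and equals $1$ on $[1/5,4/5]$. Put $Y=Y_{\nabla\cdot v}$. Fix $j\in\mathcal J$, drop it from the notation, and write $\E_t=\E[\,\cdot\,|\theta_j=t]$.

On $\{\theta_j\in I\}$ we have $\partial_v\theta_j=\zeta_j$ almost everywhere. Applying \eqref{eq:ibp} to $Fh(\theta_j)$ for $h\in C_c^\infty(I)$ shows that
\[
(w\beta)'=\beta\,\E_t[\partial_vF+FY]\qquad\text{on }I .
\]
The case $F=1$ gives $\E_tY=\beta'/\beta$. Hence
\begin{equation}\label{eq:ode}
w'=\E_t[\partial_vF]+\E_t\big[F(Y-\E_tY)\big]+(q-w)\frac{\beta'}\beta .
\end{equation}

Let $G(t)=\E_t\Gamma_B(f)$. The first term in \eqref{eq:ode} is bounded by $C\sqrt{qG}$. By \eqref{eq:beta}, the third is bounded by $C\varepsilon n\sqrt{qe}$.

For the second term, note that under $\E_t$ one point lies on the cut, where $\nabla\cdot v=0$. The others are independent and uniform, with $j$ in the first box and $n-1-j$ in the second. So $Y-\E_tY$ is a sum of two centred linear statistics, one for each box, of functions with bounded Lipschitz constant. Apply the rescaled form of \eqref{eq:linear} in each box, with all other points frozen, and average using Cauchy--Schwarz. This bounds the second term by $C\sqrt{n\Lambda_nqG}$. Altogether,
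\begin{equation}\label{eq:wprime}
|w'|\le C\sqrt{nqE}\quad\text{on }I,\qquad\text{where }E=\Lambda_nG+\varepsilon^2n\,e .
\end{equation}
Since $\int G_j\beta_j=\D(f)$ for each $j$, estimate \eqref{eq:loceq} gives
\begin{equation}\label{eq:sumE}
\frac1n\sum_{j\in\mathcal J}\int_{I_j}E_j\beta_j\le\Lambda_n\D(f)+C\varepsilon^2\Ent F\le Cn^{-2\delta}\mathcal R .
\end{equation}

\medskip\noindent\emph{Step 4: a Hardy inequality.} Put $y=\sqrt n\,(t-m)$. By \eqref{eq:beta}, the function $\beta e^{y^2}$ decreases as $t$ moves away from $m$. Therefore
\[
\int_t^1\omega\beta\le Cn^{-1/2}\sqrt{\omega(t)}\,\beta(t)\qquad\text{for }t\ge m,
\]
and similarly to the left of $m$. By Fubini's theorem, every $C^1$ function $\Psi\ge0$ with $\Psi(m)=0$ satisfies
\begin{equation}\label{eq:hardy}
\int_I\Psi\,\omega\beta\le Cn^{-1/2}\int_I|\Psi'|\sqrt\omega\,\beta .
\end{equation}

Take $\Psi=(w-w_*)^2/(w+w_*)$, where $w_*=w(m)>0$. By \eqref{eq:wprime} and $\sqrt q\le\sqrt w+\sqrt e$,
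\[
|\Psi'|\le3\,\frac{|w-w_*|}{w+w_*}\,|w'|\le C\sqrt{nE}\,\big(\sqrt\Psi+\sqrt e\big).
\]
Insert this in \eqref{eq:hardy}, and use Cauchy--Schwarz and $e\omega\le5E$. We obtain $\int_I\Psi\omega\beta\le C\int_IE\beta$. Since $(\sqrt w-\sqrt{w_*})^2\le\Psi$, it follows that
\begin{equation}\label{eq:qw}
\int_I(\sqrt q-\sqrt{w_*})^2\,\omega\beta\le C\int_IE\beta .
\end{equation}

It remains to compare $w_*$ with $1$. We have $\int_0^1q\beta=1$, and $\int_{I^c}\beta\le1/4$ by Chebyshev's inequality. Also $\{\theta_j\notin I\}\subset\mathcal A$. By the triangle inequality in $L^2(\beta)$,
\[
(1-\sqrt{w_*})^2\le\int_0^1(\sqrt q-\sqrt{w_*})^2\beta\le C\int_IE\beta+2\,\E[(f-1)^2\one_{\mathcal A}]+\frac12(1-\sqrt{w_*})^2 .
\]
Absorbing the last term and using \eqref{eq:qw} again, we arrive at
\[
\int_I(\sqrt u-1)^2\omega\beta\le C\int_IE\beta+C\,\E[(f-1)^2\one_{\mathcal A}]+C\varepsilon^2n\int_I(\sqrt u-\sqrt q)^2\beta .
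\]
Sum over $j\in\mathcal J$ and divide by $n$. By \eqref{eq:sumE}, Lemma \ref{lem:rare} and \eqref{eq:loceq}, each term contributes at most $Cn^{-2\delta}\mathcal R$. This proves \eqref{eq:goal}.
\end{proof}

\section{Proofs for Section \ref{sec:space}}\label{app:space}

\begin{proof}[Proof of Lemma \ref{lem:patch}]
\emph{One particle.} Let $\int F\dd\pi=1$. For a set $U$, put
\[
\phi_U=\Big(\frac1{\pi(U)}\int_UF\dd\pi\Big)^{1/2},\qquad H_U=H_U(F)=\int_U\Phi(F,\phi_U^2)\dd\pi=\E\Ent_UF .
\]
By \eqref{eq:Phi}, $\int_U(\sqrt F-\phi_U)^2\dd\pi\le H_U$. Hence
\begin{equation}\label{eq:link}
(\phi_U-\phi_{U'})^2\le\frac{2(H_U+H_{U'})}{\pi(U\cap U')}.
\end{equation}
Let $\mu_U=\pi(U)\log(e^2/\pi(U))$. Since $\phi_U^2\le1/\pi(U)$, the upper bound in \eqref{eq:Phi} gives
\begin{equation}\label{eq:block}
\int_U\Phi(F,1)\dd\pi=H_U+\pi(U)\Phi(\phi_U^2,1)\le H_U+\mu_U(\phi_U-1)^2 .
\end{equation}

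Let $\mathcal O$ be the family of cubes with $|z_U|\ge R-1$. It covers the complement of $\Omega$. For $U\in\mathcal O$, walk from $z_U$ towards the origin until radius $R/2$, in steps of length at most $\ell_*/4$, where $\ell_*=\ell_{\lceil|z_U|\rceil+1}$. This takes at most $C\langle z_U\rangle^C$ steps. At each point $y$ visited, choose a cube $U'$ with $|y-z_{U'}|_\infty\le\ell_{U'}/2$, starting with $U$. Consecutive cubes share a cube of side $\ell_*/2$, and the last one lies in $\Omega$. By \eqref{eq:radial}, every cube $U'$ in this chain satisfies $\pi_U\le Ce^{-c(|z_U|-|z_{U'}|)}\pi_{U'}$. So \eqref{eq:link} and Cauchy--Schwarz give
\[
\mu_U(\phi_U-\phi_\Omega)^2\le C\langle z_U\rangle^C\Big(\sum_{U'\text{ in the chain}}e^{-c(|z_U|-|z_{U'}|)}H_{U'}+e^{-c(|z_U|-R/2)}H_\Omega\Big).
\]
Now sum over $U\in\mathcal O$. The coefficient of $H_\Omega$ tends to zero as $R\to\infty$. A cube $U'$ occurs only in chains with $|z_U|\ge|z_{U'}|-1$, so its coefficient is at most $C\langle z_{U'}\rangle^C$. For large $R$, therefore,
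\[
\Sigma:=\sum_{U\in\mathcal O}\mu_U(\phi_U-\phi_\Omega)^2\le H_\Omega+C\sum_{|z_U|\ge R/4}\langle z_U\rangle^CH_U .
\]
Moreover,
\[
(1-\phi_\Omega)^2\le\int(\sqrt F-\phi_\Omega)^2\dd\pi\le H_\Omega+2\sum_{U\in\mathcal O}H_U+2\Sigma .
\]
For large $R$ we also have $\mu_\Omega+2\sum_{\mathcal O}\mu_U\le3$. Summing \eqref{eq:block} over $\Omega$ and $\mathcal O$ then gives
\[
\Ent F\le H_\Omega+\sum_{\mathcal O}H_U+2\Sigma+3(1-\phi_\Omega)^2\le4H_\Omega+7\sum_{\mathcal O}H_U+8\Sigma .
\]
This is the claim for $N=1$.

\emph{Several particles.} Let $P=F\pi^{\otimes N}$ be a probability measure. Let $F_i$ be the density, relative to $\pi$, of $x_i$ given $x_1,\dots,x_{i-1}$ under $P$. Then $\Ent F=\sum_i\E_P\KL(F_i\pi|\pi)$.

Let $\Pi$ be the map that collapses $U$ to a single point, acting coordinatewise and on measures by push-forward. The chain rule and the convexity of relative entropy give
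\[
\KL(\Pi P|\Pi\pi^{\otimes N})\le\sum_i\E_P\KL(\Pi(F_i\pi)|\Pi\pi).
\]
Subtracting, we obtain $\E\Ent_UF\ge\sum_i\E_PH_U(F_i)$ for every set $U$. It remains to apply the one-particle inequality to each $F_i$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:holes}]
Write $z=z_U$ and $\ell=\ell_U$. Let $\varrho$ be the probability density proportional to $\exp(-1/(1-4|x|^2))$ on $|x|<1/2$. It satisfies $|\nabla\varrho|\le C_\eta\varrho^{1-\eta}$ for each $\eta\in(0,1)$. Put $\varrho_U=\ell^{-d}\varrho((\cdot-z)/\ell)$. We first construct a field with divergence $\pi-\varrho_U$.

Away from the origin, the field $-x\int_1^\infty\pi(tx)t^{d-1}\dd t$ has divergence $\pi$. By \eqref{eq:radial}, it and each of its derivatives are $O(\langle x\rangle^C\pi(x))$ at infinity. After we cut it off near the origin, its divergence differs from $\pi-\varrho$ by a function in $C_c^\infty$ of integral zero. Such a function is the divergence of a field in $C_c^\infty$. We thus obtain a smooth field $J_0$, independent of $U$, with the same bounds and with $\nabla\cdot J_0=\pi-\varrho$.

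Next, deform $\varrho$ into $\varrho_U$ by shrinking it to scale $\ell$ and then translating it along the segment $[0,z]$. The time integral $J_U$ of the flux of this deformation satisfies $\nabla\cdot J_U=\varrho-\varrho_U$. Each of its derivatives is $O(\langle z\rangle^C)$. On its support we have $\pi\ge c\,\pi_U$, by \eqref{eq:radial} and the choice of $\ell$.

Set $v=(J_0+J_U)/\pi$ and $\psi=\varrho_U/\pi$. Then $\nabla\cdot v-v\cdot\nabla V=1-\psi$. By \eqref{eq:rkhs} and $0<a<1$,
\[
\|v\|_{\Hk}\le C\langle z\rangle^C\pi_U^{a-1},\qquad \sup_U|v|\le C\langle z\rangle^C\pi_U^{-1}.
\]
The field $v$ grows at most polynomially, so \eqref{eq:ibp} applies to it.

Since $\psi\le C_d\,\one_U/(\ell^d\pi_U)$, we can choose $c_0(d)$ so that $Y_\psi\le N/4$ on $\mathcal N_U$. Let $\chi=\min\{1,(2-4Y_\psi/N)_+\}$. It equals $1$ on $\mathcal N_U$ and vanishes where $Y_\psi\ge N/2$. By \eqref{eq:ibp},
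\[
\frac N2\,\E[g^2\chi^2]\le\E\big[g^2\chi^2(N-Y_\psi)\big]=-2\,\E[g\chi\,\partial_v(g\chi)].
\]
Hence
\[
N^2\,\E[g^2\chi^2]\le32\Big(\|v\|_{\Hk}^2\,\E\,\Gamma_k(g)+\|\partial_v\chi\|_\infty^2\,\E g^2\Big).
\]
Finally, $|\nabla\psi|\le C_\eta\langle z\rangle^C\pi_U^{-\eta}\psi^{1-\eta}$. Where $Y_\psi\le N/2$, Jensen's inequality gives $\frac1N\sum_i\psi(x_i)^{1-\eta}\le1$. Therefore $\|\partial_v\chi\|_\infty\le C_\eta\langle z\rangle^C\pi_U^{-1-\eta}$. Powers of $\langle z\rangle$ are $O(\pi_U^{-\eta})$ and $\eta$ is arbitrary, so the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BBG} S.~Banerjee, K.~Balasubramanian and P.~Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. \emph{ICLR}, 2025.

\bibitem{BK} S.~Banerjee and D.~Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.

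\bibitem{BCC} L.~Bertini, N.~Cancrini and F.~Cesi. The spectral gap for a Glauber-type dynamics in a continuous gas. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38, 2002.

\bibitem{BG} R.~M.~Blumenthal and R.~K.~Getoor. Some theorems on stable processes. \emph{Trans. Amer. Math. Soc.}, 95, 1960.

\bibitem{CP} P.~Caputo and D.~Parisi. Block factorization of the relative entropy via spatial mixing. \emph{Comm. Math. Phys.}, 388, 2021.

\bibitem{CSW} J.~A.~Carrillo, J.~Skrzeczkowski and J.~Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.

\bibitem{CLLMR} S.~Chewi, T.~Le~Gouic, C.~Lu, T.~Maunu and P.~Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. \emph{NeurIPS}, 2020.

\bibitem{CCCF} L.~Chizat, M.~Colombo, R.~Colombo and X.~Fern\'andez-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.

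\bibitem{Da} E.~B.~Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

\bibitem{DNS} A.~Duncan, N.~N\"usken and L.~Szpruch. On the geometry of Stein variational gradient descent. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:1912.00894.

\bibitem{FOT} M.~Fukushima, Y.~Oshima and M.~Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}. Second edition, De Gruyter, 2011.

\bibitem{Ga} G.~P.~Galdi. \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}. Second edition, Springer, 2011.

\bibitem{GI} V.~Gallego and D.~R\'ios Insua. Stochastic gradient MCMC with repulsive forces. arXiv:1812.00071, 2018.

\bibitem{GOVW} N.~Grunewald, F.~Otto, C.~Villani and M.~G.~Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 45, 2009.

\bibitem{HS} R.~Hurri-Syrj\"anen. An improved Poincar\'e inequality. \emph{Proc. Amer. Math. Soc.}, 120, 1994.

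\bibitem{LWZ} M.~Lindsey, J.~Weare and A.~Zhang. Ensemble Markov chain Monte Carlo with teleporting walkers. arXiv:2106.02686, 2021.

\bibitem{LW} Q.~Liu and D.~Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.

\bibitem{LGLN} Z.~Liu, S.~Ghosh, Y.~Lu and T.~Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400.

\bibitem{LY} S.~L.~Lu and H.-T.~Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.}, 156, 1993.

\bibitem{LLN} Y.~Lu, J.~Lu and J.~Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.

\bibitem{Mi} L.~Miclo. About projections of logarithmic Sobolev inequalities. \emph{S\'eminaire de Probabilit\'es XXXVI}, Springer, 2003.

\bibitem{NR} N.~N\"usken and D.~R.~M.~Renger. Stein variational gradient descent: many-particle and long-time asymptotics. \emph{Found. Data Sci.}, 5, 2023.

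\bibitem{PBS} V.~Priser, P.~Bianchi and A.~Salim. Long-time asymptotics of noisy SVGD outside the population limit. \emph{ICLR}, 2025.

\bibitem{St} W.~Stannat. On the validity of the log-Sobolev inequality for symmetric Fleming--Viot operators. \emph{Ann. Probab.}, 28, 2000.

\bibitem{TH} T.~Teolis and M.~V.~de~Hoop. Riesz-kernel Stein variational gradient descent: renormalized entropy and long-time particle limits. arXiv:2607.14527, 2026.

\end{thebibliography}

\end{document}
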